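\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\inter}{int}

\title{\bf Dynamical Universality of Large Gene Networks with Ring Logic, Small Hysteresis,\\ and Unequal Decay Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hybrid models of gene networks whose logical transition graph is that of a negative feedback ring. With equal decay rates and positive hysteresis, all solutions that follow the basic switching cycle converge to one limit cycle. We show that, in large networks, any departure from equal rates makes arbitrary dynamics possible. Given a smooth inward-pointing vector field on a ball and an accuracy, there is a number $n_0$ such that every nonconstant vector of $n\ge n_0$ decay rates admits production rates for which an iterate of the return map reproduces the flow, to that accuracy, on a trapping region. Almost every solution that follows the cycle enters this region. The number $n_0$ does not depend on the decay rates. The networks have monotone regulation and no autoregulation, and the conclusion holds for all sufficiently small hysteresis widths, including zero. In particular, for every nonconstant vector of sufficiently many decay rates, there is a network whose basic cycle robustly carries no stable periodic solution. For positive hysteresis, we also bound the Lyapunov exponents of the return map by twice the total variation of the logarithms of the decay rates.
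\end{abstract}

\section{Introduction}

\subsection{Logical and continuous models of genetic oscillators}

The piecewise-linear models of Glass and Kauffman \cite{GK} attach a finite transition graph to a gene network. Since the logic of a network is usually better known than its kinetics, one would like to read the dynamics from this graph. The classical result of this kind is due to Glass and Pasternack \cite{GP}. It concerns a \emph{cyclic attractor}, that is, a cycle of the graph with no outgoing edge. If all decay rates are equal, then the solutions that follow such a cycle converge either to a unique limit cycle or to the intersection of the thresholds.

For a pure negative feedback loop with arbitrary decay rates, Snoussi \cite{Sn} proved existence of a periodic solution, and Farcot and Gouz\'e \cite{FG1} proved uniqueness and stability for three or more genes. The latter result was extended in \cite{FG2} to cycles whose successive focal points are aligned. Vo \cite{Vo} treated equal rates with several thresholds, and recorded uniqueness for general rates as an open question. Chaos is known to occur in piecewise-linear networks, both with equal rates \cite{Ed} and with unequal rates \cite{LY}.

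\subsection{The role of hysteresis and of the decay rates}

Shu and Sanfelice \cite{SS} replaced each threshold by a relay with hysteresis and analyzed the resulting two-gene hybrid system. They showed that hysteresis creates a limit cycle. Their stability theorem assumes equal decay rates and certain slope inequalities. They examined unequal rates by simulation and proposed larger networks as the next step.

Equality of the decay rates is convenient because it makes trajectories piecewise straight, but real networks do not satisfy it. This raises the question of how much the switching logic says about a larger network when the equality fails, even slightly and even for one gene.

\subsection{Contributions and organization of the paper}

We answer this question for the transition graph of the negative ring. All results concern solutions that follow its basic cycle.
\begin{enumerate}
\item \emph{Every dissipative flow is approximately realized, for every nonconstant vector of sufficiently many decay rates, on a region that almost every solution enters.} The required number of genes is independent of the rates. The production rates depend on them, and the hysteresis is small or zero (Theorem~\ref{thm:main}).
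\item \emph{The logic does not guarantee even one stable oscillation.} For every nonconstant vector of sufficiently many rates, there is a network in which almost every solution has a positive Lyapunov exponent and no periodic solution is stable (Corollary~\ref{cor:main}).
\item \emph{The spread of the rates limits how fast this behavior unfolds.} For positive hysteresis, Lyapunov exponents per turn are at most twice the variation of $\log\gamma_i$ around the ring. This bound is optimal up to the factor two (Proposition~\ref{prop:var}).
\end{enumerate}

Realization theorems of this type go back to Smale \cite{Sm}. They are known for sigmoidal gene networks \cite{VR}, replicator equations \cite{AFP}, and reaction networks \cite{DQ}. From \cite{VR,DQ} we take the idea of using fast species as a hidden layer. The difficulty here is that both the switching sequence and the decay rates are prescribed, so that all of the complexity may have to come from one slightly different gene. We circulate the data through that gene and average, much as cyclic Lotka--Volterra equations are derived for semelparous populations \cite{DG}. Averaging imposes a cyclic symmetry, which we then break by a winner-take-all mechanism.

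Section~\ref{sec:model} introduces the model. Section~\ref{sec:dyn} states the results and proves the main theorem. Section~\ref{sec:num} gives a two-gene example. The remaining proofs are in the Appendix.

\section{A Hybrid Systems Model for Networks with Ring Logic}
\label{sec:model}

\subsection{Modeling of an $n$-gene network}

Let $n\ge2$. Gene $i$ has a concentration $x_i$, a logic variable $q_i\in\{0,1\}$, a threshold $\theta_i>0$, a hysteresis half-width $h_i\ge0$, a decay rate $\gamma_i>0$, and a production rate $f_i(q)>0$. Put $\sigma_i=2q_i-1$, and define the \emph{margin} and its \emph{target} by
\[
y_i=\sigma_i(x_i-\theta_i)+h_i,\qquad
c_i(q)=\sigma_i\Big(\frac{f_i(q)}{\gamma_i}-\theta_i\Big)+h_i .
\]
Thus $y_i$ is the distance from $x_i$ to the level $\theta_i\pm h_i$ at which $q_i$ changes. In the framework of \cite{GST}, the network is
\begin{equation}\label{eq:H}
\HS:\ \begin{cases}
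\dot x_i=f_i(q)-\gamma_ix_i,\quad \dot q=0, & \text{if } y_j\ge0 \text{ for all } j,\\
q_i^+=1-q_i,\quad x^+=x, & \text{if, in addition, } y_i=0 \text{ and } c_i(q)<0 .
\end{cases}
\end{equation}
During flows $\dot y_i=\gamma_i(c_i(q)-y_i)$, and a jump of $q_i$ resets $y_i$ to $2h_i$. For $h=0$ this is the usual piecewise-linear model. We allow all margins $y\ge0$; positive concentrations remain positive.

The network has \emph{no autoregulation} if $f_i$ does not depend on $q_i$. It has \emph{monotone regulation} if, for each pair $i,j$, the function $f_i$ is nondecreasing in $q_j$ or nonincreasing in $q_j$.

\subsection{Ring logic and the return map}

Gene indices are taken modulo $n$, except that we extend $\sigma$ by $\sigma_{k+n}=-\sigma_k$.

\begin{definition}[ring logic]
The network has \emph{ring logic} if, for all $q$ and $i$, we have $c_i(q)<0$ when $\sigma_i\ne\sigma_{i-1}$ and $c_i(q)>0$ when $\sigma_i=\sigma_{i-1}$.
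\end{definition}

Each gene tends to copy its predecessor, except that gene $1$ opposes gene $n$. Other genes may affect the speed of a transition but not its direction. For $n=2$ this is the logic of the oscillatory case in \cite{SS}. For odd $n$ it is that of the repressilator, after reflecting some coordinates.

The \emph{basic cycle} is the $2n$-periodic sequence of states $q^m$ in which
\[
\sigma_{m-n}=\dots=\sigma_{m-1}=1 .
\]
In state $q^m$ only gene $m$ has a negative target, so this cycle is a cyclic attractor. The time interval $[t_{m-1},t_m]$ spent in $q^m$ is called \emph{step} $m$, and its length is denoted by $\tau_m$. A \emph{turn} consists of $2n$ steps. At the beginning of a given step, one margin has just been reset and the others range over $\Sigma=\R_{\ge0}^{n-1}$. The \emph{return map} $P:\Sigma\to\Sigma$ gives these margins one turn later. Stability of a periodic solution means Lyapunov stability of the corresponding periodic orbit of $P$.

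\section{Dynamical Properties of the Hybrid System Model}
\label{sec:dyn}

\subsection{Existence of solutions}

\begin{proposition}\label{prop:rec}
Suppose that $\HS$ has ring logic. Each point of $\Sigma$ starts a unique maximal solution, this solution follows the basic cycle, and $P$ is smooth. If the solution starts with step $1$, then for $m\ge n$
\begin{equation}\label{eq:rec}
e^{\gamma_m\tau_m}-1=b_me^{-\gamma_m(t_{m-1}-t_{m-n})}+\sum_{k=m-n+1}^{m-1}A_{m,k}\,w_{m,k},
\end{equation}
where
\[
w_{m,k}=(1-e^{-\gamma_m\tau_k})e^{-\gamma_m(t_{m-1}-t_k)},\qquad
A_{m,k}=\frac{c_m(q^k)}{|c_m(q^m)|},\qquad b_m=\frac{2h_m}{|c_m(q^m)|}.
\]
If all $h_i$ are positive, then none of these solutions is Zeno, and $P$ has a fixed point.
\end{proposition}

\begin{proof}
Step $m$ ends when $y_m=0$, that is, when $e^{\gamma_m\tau_m}-1=y_m(t_{m-1})/|c_m(q^m)|$. Integrating the equation for $y_m$ from its value $2h_m$ at time $t_{m-n}$ gives \eqref{eq:rec}. If all $h_i$ are positive, the right side of \eqref{eq:rec} is a convex combination of positive constants, and so is each component of $P$. Hence the durations are bounded below, and Brouwer's theorem applies.
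\end{proof}

\subsection{Stability analysis}

Let $V=\sum_{i=1}^n|\log\gamma_{i+1}-\log\gamma_i|$. The first part of the next result is the Glass--Pasternack theorem in the presence of hysteresis. The proof is in Appendix~\ref{app:var}.

\begin{proposition}\label{prop:var}
Let all $h_i$ be positive.
\begin{enumerate}
\item If $\HS$ has ring logic and $V=0$, then $P$ has a globally asymptotically stable fixed point.
\item If $\HS$ has ring logic, then $\limsup_{k\to\infty}\frac1k\log\|DP^k(y)\|\le 2V$ for every $y\in\Sigma$.
\item For every $\gamma$ and every $V'<V$, there are thresholds and production rates with ring logic for which $P$ has a fixed point with a multiplier of modulus greater than $e^{V'}$.
\end{enumerate}
\end{proposition}

\subsection{Universality}

Let $\B$ be the closed unit ball of $\R^d$. Let $X$ be a smooth vector field on $\B$ that points strictly inward on $\partial\B$, and let $X^1$ be its time-one map. Derivatives are measured in Euclidean operator norms.

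\begin{theorem}\label{thm:main}
For every such $X$, every integer $r\ge1$, and every $\delta>0$, there is an $n_0$ with the following property. Let $n\ge n_0$, let $\gamma_1,\dots,\gamma_n$ be any positive numbers that are not all equal, and let the thresholds be arbitrary. Then there are production rates such that, for $h=0$, the network has ring logic, monotone regulation, and no autoregulation, and its return map at a suitable step satisfies the following.
\begin{enumerate}
\item There are an integer $N\ge1$, a compact convex set $Q\subset\R^{n-1-d}$ with nonempty interior, and a diffeomorphism $\Psi$ from $\B\times Q$ onto a set $U\subset\Sigma$ such that $P^N(U)\subset\inter U$ and
\[
\big\|\Psi^{-1}\circ P^N\circ\Psi-(X^1,0)\big\|_{C^r}<\delta ,
\]
where $(X^1,0)$ is the map $(\xi,w)\mapsto(X^1(\xi),0)$.
\item The orbit of Lebesgue almost every point of $\Sigma$ enters $U$.
\end{enumerate}
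Ring logic and both conclusions persist, with $\Psi$ depending on the parameters, for all sufficiently small $h_i\ge0$ and all sufficiently small changes of the production and decay rates.
\end{theorem}

\begin{corollary}\label{cor:main}
There are numbers $n_*$ and $n_k$, $k\ge1$, such that the following hold for every nonconstant $\gamma\in\R^n_{>0}$.
\begin{enumerate}
\item If $n\ge n_*$, there is a network for which $P$ has no stable periodic orbit and
\[
\liminf_{j\to\infty}\tfrac1j\log\|DP^j(y)\|>0\qquad\text{for almost every }y\in\Sigma .
\]
\item If $n\ge n_k$, there is a network for which $P$ has exactly $k$ stable periodic orbits.
\end{enumerate}
These networks have decay rates $\gamma$, ring logic, monotone regulation, and no autoregulation. The conclusions hold for all sufficiently small $h_i\ge0$ and persist under small changes of the rates.
\end{corollary}

The corollary is proved in Appendix~\ref{app:cor}. By Proposition~\ref{prop:var}, when $X$ is chaotic the number of turns $N$ must tend to infinity as $V\to0$. The number of genes need not.

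\subsection{Robustness properties}

The proof of Theorem~\ref{thm:main} passes through several singular limits. We first isolate a global property that survives all of them. Fix $X$, $r$, and $\delta$. A \emph{phase space} $\K$ is a set diffeomorphic to a compact convex set. Interiors are taken relative to $\K$.

We use the following standard facts on the chain recurrent set $\CR(\Phi)$ of a continuous map $\Phi:\K\to\K$; see \cite{Ak}.
\begin{itemize}
\item It is invariant, contains all $\omega$-limit sets, and is upper semicontinuous in $\Phi$.
\item It is unchanged when $\Phi$ is restricted to a compact forward invariant set containing it.
\item It lies in every \emph{absorbing} set, by which we mean a compact set that is mapped into its own interior and that every orbit enters.
\item It consists of fixed points if these are finite in number and some continuous function increases strictly at all other points.
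\end{itemize}

\begin{definition}[faithful map]
Let $\Phi:\K\to\K$ be smooth.
\begin{itemize}
\item A \emph{cell} is a set $U\subset\K$ with $\Phi(U)\subset\inter U$, together with a diffeomorphism $\Psi:\B\times Q\to U$, where $Q$ is compact and convex, such that $\|\Psi^{-1}\Phi\Psi-(X^1,0)\|_{C^r}<\delta$.
\item A \emph{block} is a compact set $U\subset\K$ together with smooth maps $\pi^\pm$ from $\K$ to normed spaces $E^\pm$, $E^+\ne0$, and a number $\lambda>1$. We require that $(\pi^+,\pi^-)$ map $U$ diffeomorphically onto a convex body in $E^+\times E^-$. With $d^\pm(z,z')=|\pi^\pm z-\pi^\pm z'|$, we also require
\begin{equation}\label{eq:cone}
d^+(\Phi z,\Phi z')\ge\lambda\max\{d^+(z,z'),\,d^-(\Phi z,\Phi z')\}
\end{equation}
for all $z,z'\in U$ with $d^-(z,z')\le d^+(z,z')$.
\end{itemize}
The map $\Phi$ is \emph{faithful} if $\CR(\Phi)$ is covered by the interiors of finitely many cells and blocks $U_i$ such that $\Phi(U_i)\cap U_j=\emptyset$ for $i\ne j$. A differential equation is faithful if its time-one map is.
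\end{definition}

\begin{lemma}\label{lem:faith}
Let $\Phi:\K\to\K$ be faithful.
\begin{enumerate}
\item[(a)] Every smooth self-map of $\K$ that is sufficiently $C^r$-close to $\Phi$ is faithful, with the same cells.
\item[(b)] If $Q'$ is compact and convex and $W:\K\to Q'$ is smooth, then $(z,w)\mapsto(\Phi(z),W(z))$ is faithful on $\K\times Q'$, with cells $U_i\times Q'$.
\item[(c)] If $\Phi$ extends to a larger phase space in which $\K$ is absorbing, then the extension is faithful, with the same cells.
\item[(d)] If $D\Phi$ is everywhere invertible, then almost every orbit enters a cell.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The covering persists by upper semicontinuity, and the conditions on cells and on disjointness are open. By convexity, a $C^1$-small perturbation changes the terms of \eqref{eq:cone} by a small multiple of $d^+(z,z')$. Hence \eqref{eq:cone} persists with a smaller $\lambda>1$.

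(b) The chain recurrent set lies in $\CR(\Phi)\times Q'$. Adjoin the coordinate $w/R$, with $R$ large, to the chart of each cell. Adjoin it also to each $\pi^-$, using the maximum norm.

(c) The chain recurrent set is unchanged. This set and the images of the cells lie in the interior of $\K$.

(d) Every orbit eventually stays in $\bigcup U_i$, and therefore in one $U_i$. Suppose that two distinct points with the same value of $\pi^-$ stay in a block forever. Then \eqref{eq:cone} applies at every iterate and makes $d^+$ unbounded, which is impossible. By Fubini's theorem, the points that stay in a block form a null set. All its preimages are null as well.
\end{proof}

We also need a smooth version of Tikhonov's theorem. A proof is included in Appendix~\ref{app:slow}.

\begin{lemma}\label{lem:slow}
Let $\K_1$ and $\K_2$ be compact and convex. Suppose that, for small $\eps>0$, the set $\K_1\times\K_2$ is forward invariant for the smooth system
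\[
\dot\xi=F(\xi,z)+R_0^\eps(\xi,z),\qquad \eps\dot z_j=c_j-\ell_j(\xi)z_j+R_j^\eps(\xi,z),
\]
where $\ell_j>0$ and the remainders tend to zero with all derivatives. Let $Y_j=c_j/\ell_j$, and suppose that $Y(\K_1)\subset\K_2$. Then the time-one map converges with all derivatives to $(\xi,z)\mapsto(\Phi(\xi),Y(\Phi(\xi)))$, where $\Phi$ is the time-one map of $\dot\xi=F(\xi,Y(\xi))$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

We construct five faithful systems in turn, the last of which is the network. The first two constructions do not involve the decay rates, and they determine $n_0$. Write $\Delta_s=\{p\in\R^s_{\ge0}:\sum p_i=1\}$.

\subsubsection{A replicator equation with mutation}

We first find an integer $s$ and an $s\times s$ matrix $M$ with zero diagonal such that
\begin{equation}\label{eq:rep}
\dot p_i=p_i\big((Mp)_i-p\cdot Mp\big)+1-sp_i,\qquad p\in\Delta_s,
\end{equation}
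is faithful, with one cell and no block.

Identify $\B$ with a small ball around the barycenter of $\Delta_{d+1}$. The field with components $1-(d+1)\xi_i$ points to the barycenter. Interpolate between this field and $X$ in a thin collar outside $\B$. This gives a field $\widehat X$ on $\Delta_{d+1}$ for which $\B$ is absorbing, so $\widehat X$ is faithful with the single cell $\B$. The functions $G_i=(\widehat X_i-1+(d+1)\xi_i)/\xi_i$ are smooth on the closed simplex, and
\begin{equation}\label{eq:red}
\widehat X_i=\xi_i(G_i-\xi\cdot G)+1-(d+1)\xi_i .
\end{equation}

The functions $1/(1+v\cdot\xi)$ with $v\ge0$ span a dense subspace of $C^{r+1}(\Delta_{d+1})$, because their derivatives with respect to $v$ at $v=0$ give all monomials. By Lemma~\ref{lem:faith}(a), the field \eqref{eq:red} remains faithful when $G_i$ is replaced by a suitable sum $\sum_{k=1}^HB_{ik}/\ell_k(\xi)$, where $\ell_k(\xi)=\sum_i\ell_{ki}\xi_i$ and $\ell_{ki}\ge1$. Adding the same constant to all $B_{ik}$ does not change the field, so we may assume $B_{ik}\ge1$.

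Take $s=d+1+H$ species, namely $d+1$ slow ones $i$ and $H$ hidden ones $k$. Set
\[
M_{ik}=B_{ik}/\mu,\qquad M_{ki}=-\ell_{ki}/\mu ,
\]
where $\mu>0$ is small, and let all other entries be zero. Let $\rho$ be the total hidden mass. Then $(Mp)_i\ge\rho/\mu$ and $(Mp)_k\le-(1-\rho)/\mu$, so
\[
\dot\rho\le(1-\rho)(H-\rho/\mu)-(d+1)\rho .
\]
Thus $\{\rho\le\mu H\}$ is absorbing. On this set use the coordinates $\xi_i=p_i/(1-\rho)$ and $z_k=p_k/\mu$. They range over $\Delta_{d+1}\times\{z\ge0:\sum z_k\le H\}$ and satisfy
\[
\dot\xi_i=\xi_i\big((Bz)_i-\xi\cdot Bz\big)+1-(d+1)\xi_i+O(\mu),\qquad
\mu\dot z_k=1-\ell_k(\xi)z_k+O(\mu).
\]
By Lemma~\ref{lem:slow} and Lemma~\ref{lem:faith}(a)--(c), equation \eqref{eq:rep} is faithful for small $\mu$, with one cell and no block. Fix such a $\mu$.

\subsubsection{A system with cyclic symmetry}

Let $L=2^{s+1}$ and $S=\{2,4,\dots,2^s\}\subset\Z_L$. The differences $2^l-2^i$, $l\ne i$, are distinct and nonzero modulo $L$. We can therefore define $a:\Z_L\to\R$ by $a(2^l-2^i)=M_{il}$, with $a=0$ elsewhere. On $\Delta_L\times\Delta_L$ consider
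\begin{equation}\label{eq:clock}
\dot\eta_j=\omega\eta_j(\eta_j-\eta\cdot\eta),\qquad
\dot p_j=p_j(\psi_j-p\cdot\psi)+I_j-sp_j,
\end{equation}
where
\[
I_j=\sum_{k\in S}\eta_{j-k},\qquad \psi_j=\sum_ka(k-j)p_k+\Lambda I_j .
\]
This system commutes with the shift $j\mapsto j+1$. The variable $\eta$ selects a site, and the corresponding translate of $S$ then carries a copy of \eqref{eq:rep}. We show that \eqref{eq:clock} is faithful if first $\Lambda$ and then $\omega$ are chosen large.

\emph{Chain recurrent set.} The equilibria of the $\eta$ equation are the barycenters of the faces of $\Delta_L$, and $\eta\cdot\eta$ increases strictly elsewhere. Hence the chain recurrent set lies over these points. Over the vertex $\eta=e_0$, the vector $I$ is the indicator of $S$. If $\Lambda\ge2\max|a|$, the mass $\rho$ of $p$ outside $S$ satisfies $\dot\rho\le-s\rho$ there. On the face $\rho=0$ the system is exactly \eqref{eq:rep}. Thus the chain recurrent points over $e_0$ are those of \eqref{eq:rep}.

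\emph{Cells.} Near this face use the coordinates $z=p|_S/(1-\rho)$ and $w=((\eta_j)_{j\ne0},(p_j)_{j\notin S})$. The linearization in $w$ along $w=0$ is
\[
\dot\eta_j=-\omega\eta_j,\qquad \dot p_j=(\vartheta_j(z)-\Lambda)p_j+I_j ,
\]
where the smooth functions $\vartheta_j$ do not depend on $\Lambda$ or $\omega$. Its time-one matrix $\Gamma(z)$ is $O(e^{-\Lambda})$ in $C^r$, uniformly for $\omega\ge\Lambda$. Put $w=\zeta w'$, with $w'$ in the unit cube. As $\zeta\to0$, the time-one map tends in $C^r$ to $(\Phi(z),\Gamma(z)w')$, where $\Phi$ is the time-one map of \eqref{eq:rep}. Fix $\Lambda$ large. Then, for each $\omega\ge\Lambda$, the product of the cell of \eqref{eq:rep} with a sufficiently small cube is a cell $U_0$. Its shifts $U_j$, $j\in\Z_L$, are cells over the other vertices.

\emph{Blocks.} At the barycenter of a face with $k\ge2$ vertices, the linearized $\eta$ equation acts as $\omega/k$ on the tangent space of the face and as $-\omega/k$ on a complement. Let $\eta^+$ and $\eta^-$ be the corresponding coordinates. The $p$ component of the time-one map is Lipschitz in $p$ with a constant $C_0\ge1$ that does not depend on $\omega$. Fix $\omega\ge\Lambda$ with $e^{\omega/L}>C_0+3$. Take $\pi^+=\eta^+$ and $\pi^-=(\eta^-,p/R)$ with the maximum norm and $R$ large. Consider the product of a small convex neighborhood of the barycenter with $\Delta_L$. On this set, a pair of points with $d^-\le d^+$ is mapped to a pair whose distances $\tilde d^\pm$ satisfy
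\[
\tilde d^+\ge(C_0+2)d^+,\qquad \tilde d^-\le(C_0+1)d^+ .
\]
So this set is a block.

The cells and blocks lie over small neighborhoods of distinct equilibria, which gives the required disjointness. Hence \eqref{eq:clock} is faithful. By Lemma~\ref{lem:faith}(a), it remains so after we add $\mu_0(1-L\eta_j)$ and $\mu_0(1-Lp_j)$ to its two equations, for a small fixed $\mu_0>0$. Set
\[
E=2L,\qquad n_0=4E^2+2E+5 .
\]

\subsubsection{A Lotka--Volterra system with immigration}

For $Z\in\R^E_{\ge0}$ write $Z_{2j}=S_0\eta_j$ and $Z_{2j+1}=S_1p_j$, with $\eta,p\in\Delta_L$. Let $|Z|=S_0+S_1$ and $\Theta_l=1-S_l+\kappa_0(2-|Z|)$, where $\kappa_0\ge0$. Consider
\begin{equation}\label{eq:LV}
\begin{aligned}
\dot Z_{2j}&=Z_{2j}\big(\kappa\Theta_0+\omega Z_{2j}\big)+\mu_0,\\
\dot Z_{2j+1}&=Z_{2j+1}\Big(\kappa\Theta_1+\sum_ka(k-j)Z_{2k+1}+\Lambda S_0I_j\Big)+S_0I_j+\mu_0 .
\end{aligned}
\end{equation}
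We claim that, for every $\kappa_0$ and all sufficiently large $\kappa$, this system is faithful on $\{|Z|\le R\}$ for every $R\ge3$.

The terms containing $\kappa$ cancel from the equations for $(\eta,p)$. At $S_0=S_1=1$ these equations are those of the preceding subsection. Let $z_\pm=\sqrt\kappa\,((S_0-1)\pm(S_1-1))$. On the set $|z_\pm|\le1$,
\[
\kappa^{-1}\dot z_+=-(1+2\kappa_0)z_++O(\kappa^{-1/2}),\qquad \kappa^{-1}\dot z_-=-z_-+O(\kappa^{-1/2}).
\]
So this set is mapped into its interior, and the system is faithful on it by Lemmas~\ref{lem:slow} and~\ref{lem:faith}.

It remains to show that every solution enters this set. For $|Z|\ge3$ we have $\frac{d}{dt}|Z|\le(C-\kappa/6)|Z|^2$, with $C$ independent of $\kappa$. Both $S_l$ are positive for $t>0$. For $|Z|\le3$, with $\varrho^2=\sum_l(S_l-1)^2$,
\[
\frac{d}{dt}\sum_l(S_l-1-\log S_l)\le-\kappa\varrho^2+C\varrho .
\]
Here the immigration terms are divided by $S_l$, but they contribute negatively when $S_l<1$. Every solution therefore reaches $\varrho\le2C/\kappa$, and the claim follows from Lemma~\ref{lem:faith}(c).

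Since $S_0I_j$ is linear in $Z$, system \eqref{eq:LV} has the form
\begin{equation}\label{eq:LV2}
\dot Z_j=Z_j\big(\alpha-(\mathcal AZ)_j\big)+(JZ)_j+\mu_0,\qquad j\in\Z_E .
\end{equation}
Here $\alpha>0$, $J\ge0$, and both matrices are invariant under $(j,k)\mapsto(j+2,k+2)$. Moreover,
\begin{equation}\label{eq:A}
\mathcal A=\kappa\kappa_0\mathbf 1+\kappa\mathcal A_0+\mathcal A_1,
\end{equation}
where $\mathbf 1$ is the all-ones matrix and $\mathcal A_0,\mathcal A_1$ do not depend on $\kappa$ or $\kappa_0$.

\subsubsection{Averaging over the decay rates}

Now let $n\ge n_0$ and let $\gamma$ be nonconstant. Shift the numbering of the steps so that $\gamma_5\ne\gamma_6$. The rates at positions $5,\dots,n-2E-1$ span an interval of some length $\Omega>0$. Divide this interval into $4E$ equal parts. One part contains the rates of at least $E$ positions. Let $\gamma_*$ be its left endpoint. One of the two extreme rates is at distance at least $\Omega/2$ from $\gamma_*$.

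Choose a position with that extreme rate and $E-1$ positions from the crowded part. Call them \emph{holders}, and denote their rates by $g_j$, $j\in\Z_E$. For every $E$-th root of unity $\varpi\ne1$,
\[
\Big|\sum_jg_j\varpi^j\Big|=\Big|\sum_j(g_j-\gamma_*)\varpi^j\Big|\ge\frac\Omega2-\frac\Omega4>0 .
\]
Also $\sum g_j>0$. The matrix $(g_{j+i+1})_{j,i}$ is a circulant up to a permutation of its columns, so it is invertible. This is the only place where inequality of the rates is used.

Define $\beta_{ik}$ by
\begin{equation}\label{eq:beta}
\frac1E\sum_{i\in\Z_E}g_{j+i+1}\beta_{ik}=\mathcal A_{jk}.
\end{equation}
Uniqueness gives $\beta_{i-2,k+2}=\beta_{ik}$. The first term of \eqref{eq:A} contributes the constant $\kappa\kappa_0E/\sum g_j$ to every $\beta_{ik}$. We fix $\kappa_0$ so large that all $\beta_{ik}$ are positive for $\kappa\ge1$, and then fix $\kappa$ so large that \eqref{eq:LV} is faithful.

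For $\nu>0$ and $i\in\Z$, define $\mathcal G_i:\R^E_{\ge0}\to\R^E_{\ge0}$ by
\begin{equation}\label{eq:G}
\begin{aligned}
T_i(Z)&=\gamma_4^{-1}\log\Big(1+\gamma_4\nu\sum_l\beta_{i,l-i}Z_l\Big),\\
\mathcal G_i(Z)_j&=e^{-g_jT_i(Z)}\sum_l\Pi^i_{jl}Z_l+\nu\mu_0,
\end{aligned}
\end{equation}
where $\Pi^i_{j+1,l}=(1+\nu\alpha)\delta_{jl}+\nu J_{j-i,l-i}$. These maps depend only on the parity of $i$. Let $Z^{i+1}=\mathcal G_i(Z^i)$. In the moving frame $\widehat Z^i_j=Z^i_{j+i}$,
\[
\widehat Z^{i+1}_j=\widehat Z^i_j+\nu\Big[\widehat Z^i_j\Big(\alpha-g_{j+i+1}\sum_k\beta_{ik}\widehat Z^i_k\Big)+(J\widehat Z^i)_j+\mu_0\Big]+O(\nu^2),
\]
with all derivatives on compact sets. By \eqref{eq:beta}, the map $(\mathcal G_1\mathcal G_0)^L$ is an Euler step of size $E\nu$ for \eqref{eq:LV2}, up to $O(\nu^2)$.

There is a constant $C_1$, independent of $\nu$, such that
\begin{equation}\label{eq:diss}
|\mathcal G_i(Z)|\le e^{-g_{\min}T_i(Z)}(1+C_1\nu)|Z|+C_1\nu .
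\end{equation}
Fix $R\ge3$ with $g_{\min}\beta_{\min}(R-1)>2C_1+2$. If $|Z|\ge R-1$, then
\begin{equation}\label{eq:T}
T_i(Z)\ge\gamma_4^{-1}\log\big(1+\gamma_4\nu\beta_{\min}(R-1)\big).
\end{equation}
For small $\nu$, these two inequalities give
\begin{equation}\label{eq:abs}
|\mathcal G_i(Z)|\le(1-2\nu)|Z|\ \text{ if }|Z|\ge R-1,\qquad
|\mathcal G_i(Z)|\le R-\tfrac12\ \text{ otherwise}.
\end{equation}
Take $\nu=1/(2N)$, where $N$ is a multiple of $L$. Euler's method converges, also for the variational equations. Hence, as $N\to\infty$, the map $(\mathcal G_1\mathcal G_0)^N$ tends in $C^r$ on $\{|Z|\le R\}$ to the time-one map of \eqref{eq:LV2}. It is therefore faithful for large $N$.

For all large $N$, this map sends each cell into a fixed compact subset of the interior of that cell. The map $\mathcal G_1\mathcal G_0$ is $O(\nu)$-close to the shift by two sites, which permutes the $L$ cells cyclically. We can thus fix $N$ so that, in addition,
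\begin{equation}\label{eq:perm}
(\mathcal G_1\mathcal G_0)^{N+L-j}(U_j)\subset\inter U_0,\qquad 0\le j<L .
\end{equation}

\subsubsection{Construction of the network}

\emph{Production rates.} Suppose that numbers $a_m>0$ and $a_{m,k}\ge0$, $m-n+3\le k\le m-2$, are given and are invariant under a shift of the indices by $2n$. Let $\chi_k$ be the indicator of $\{\sigma_{k-1}=1,\ \sigma_k=-1\}$. On the basic cycle, it is the indicator of step $k$. Put
\[
\phi_m=\sum_ka_{m,k}\chi_k+\begin{cases}1,&\sigma_{m+1}=1,\\ a_m,&\sigma_{m+1}=-1,\end{cases}
\qquad
\frac{f_i}{\gamma_i}=\begin{cases}\theta_i-\lambda\phi_i,&\sigma_{i-1}=-1,\\ \theta_i+\lambda\phi_{i+n},&\sigma_{i-1}=1,\end{cases}
\]
for $1\le i\le n$ in the original numbering. Take $\lambda>0$ so small that all $f_i$ are positive. For $h=0$ this network has ring logic and no autoregulation, and \eqref{eq:rec} becomes
\begin{equation}\label{eq:rec2}
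e^{\gamma_m\tau_m}-1=w_{m,m-n+1}+a_m\sum_{k=m-n+2}^{m-1}w_{m,k}+\sum_ka_{m,k}w_{m,k}.
\end{equation}
This form is unaffected by a shift of the numbering.

The regulation is monotone under two conditions:
\begin{enumerate}
\item[(i)] $a_m-1$ and $a_{m+n}-1$ have the same sign;
\item[(ii)] for each $m$, the set $\{k:a_{m,k}+a_{m+n,k+n}>0\}$ contains no two consecutive integers.
\end{enumerate}
Indeed, $-\chi_k$ and $\chi_{k+n}$ are both nonincreasing in $\sigma_{k-1}$ and nondecreasing in $\sigma_k$. By (ii), different values of $k$ involve different genes, none of which is $i-1$, $i$, or $i+1$. Condition (i) gives monotonicity in $\sigma_{i+1}$, and $f_i$ is increasing in $\sigma_{i-1}$.

\emph{Roles of the genes.} Half-turn $i$ consists of the steps $in+1,\dots,in+n$, which we call positions $1,\dots,n$. Positions $1,2,3$ are \emph{pauses}, and position $4$ is the \emph{timer}. The holders were chosen above. The $E$ positions $n-2E+2,n-2E+4,\dots,n$ are \emph{buffers}, labeled by $\Z_E$. All other positions are \emph{idle}. Let $\eps>0$ and $K=1/\eps$. Table~\ref{tab:roles} defines the coefficients and the rescaled durations $u_m$. Conditions (i) and (ii) hold for small $\eps$.

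\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|l|}
\hline
Step $m$ & $\tau_m$ & $a_m$ & $a_{m,k}$ (zero if not listed)\\\hline
pause & $K+u_m$ & $e^{\gamma_mK}$ & \\
timer & $u_m$ & $\eps$ & $\eps^{-1}e^{3\gamma_mK}\nu\beta_{i,l-i}$, for $k$ buffer $l$ of half-turn $i-1$\\
holder $j$ & $\eps u_m$ & $\eps\gamma_m\nu\mu_0$ & $e^{3\gamma_mK}\Pi^i_{jl}$, for $k$ buffer $l$ of half-turn $i-1$\\
buffer $j$ & $\eps u_m$ & $\eps^2$ & $1$, for $k$ holder $j$ of half-turn $i$\\
idle & $\eps u_m$ & $\eps^2$ & \\\hline
\end{tabular}
\caption{Coefficients in half-turn $i$.}\label{tab:roles}
\end{table}

\emph{Coordinates.} We describe the state after a half-turn by the last $n-1$ durations. Since $A_{m,m-n+1}>b_m$, the margin of gene $m$ has a positive derivative with respect to $\tau_{m-n+1}$. It does not depend on earlier durations. The map from durations to margins is therefore triangular and is a diffeomorphism onto its image. For the same reason, each step of \eqref{eq:rec} has an invertible derivative. The map from initial margins to $(\tau_1,\dots,\tau_{n-1})$ is also triangular with positive diagonal.

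\emph{The limit $\eps\to0$.} Let $Z$ be the vector of rescaled buffer durations. Consider one half-turn, starting from a compact set of rescaled states. Each range $m-n+2\le k\le m-1$ contains a pause. Consequently,
\begin{equation}\label{eq:small}
w_{m,m-n+1}\qquad\text{and}\qquad 1-\sum_{k=m-n+2}^{m-1}w_{m,k}
\end{equation}
are exponentially small in $K$, with all derivatives. We now evaluate \eqref{eq:rec2} step by step. All limits hold with all derivatives.
\begin{itemize}
\item At pauses and idle steps, $u_m\to0$.
\item At the timer, $\eps^{-1}e^{3\gamma_mK}w_{m,k}\to\gamma_mZ_l$ for buffer $l$. Hence $u_m\to T_i(Z)$.
\item At holder $j$, the same quantity tends to $g_jZ_le^{-g_jT_i(Z)}$. Hence $u_m\to\mathcal G_i(Z)_j$.
\item At buffer $j$, the quantity $\eps^{-1}w_{m,k}$ for holder $j$ tends to $\gamma_m\mathcal G_i(Z)_j$. Hence $u_m\to\mathcal G_i(Z)_j$.
\end{itemize}
Thus the half-turn map tends to $(Z,u')\mapsto(\mathcal G_i(Z),W_i(Z))$, where $u'$ denotes the other coordinates and $W_i$ is smooth.

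Let $\K=\{|Z|\le R\}\times Q'$. Here $Q'$ is a box with sides $[-1,1]$ for the pauses and $[0,R']$ for the other coordinates, and $R'$ exceeds all components of $W_0$ and $W_1$ on $\{|Z|\le R\}$. By \eqref{eq:abs} and the positivity of the new durations, each half-turn maps $\K$ into its Euclidean interior when $\eps$ is small. By Lemma~\ref{lem:faith}(a),(b), the map $P^N$ is faithful on $\K$. By Lemma~\ref{lem:faith}(d) and \eqref{eq:perm}, almost every $P$-orbit in $\K$ enters the cell $U=U_0\times Q'$.

\emph{Entry into $\K$.} Consider any solution whose initial margins are not all zero. Its durations are eventually positive. Let $m$ be a pause, and let $\tau'$ be the duration of the preceding pause. By \eqref{eq:rec2},
\[
\tau_m\ge\gamma_m^{-1}\log\big(1+e^{\gamma_mK}(1-e^{-\gamma_m\tau'})\big)\ge\tfrac K2\min\{\tau',1\}
\]
for large $K$. The second inequality holds because the middle expression is increasing and concave in $\tau'$ and vanishes at zero. Hence all pauses eventually last at least $K/2$.

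From then on, the quantities \eqref{eq:small} are exponentially small. It follows that $u_m=o(1)$ at pauses and idle steps, where $o(1)$ tends to zero with $\eps$ uniformly over solutions. Apply the inequalities $1-e^{-t}\le t\le e^t-1$ at the holders and buffers. If $T$ is the duration of the timer and $Z'$ is the next buffer vector, we obtain
\[
|Z'|\le(1+o(1))\,e^{-g_{\min}T}(1+C_1\nu)|Z|+C_1\nu+o(1).
\]
At the timer, the sum of $w_{m,k}$ over the buffers telescopes, up to a factor $1+o(1)$, to $e^{-3\gamma_4K}(1-e^{-\gamma_4\eps|Z|})$. This expression increases with $|Z|$. So $T$ satisfies \eqref{eq:T} up to $o(1)$ whenever $|Z|\ge R-1$.

We have recovered \eqref{eq:diss} and \eqref{eq:T} with arbitrarily small errors. For small $\eps$, therefore, $|Z'|\le(1-\nu)|Z|$ if $|Z|\ge R-1$, and $|Z'|<R$ otherwise. Eventually $|Z|\le R$. In the next half-turn the other coordinates equal $W_i(Z)+o(1)$, so the solution is in $\K$. Since preimages of null sets are null, both conclusions of the theorem follow.

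\emph{Robustness.} Fix $\eps$. A small change of the parameters, including $h\ge0$, changes each $A_{m,k}$ by a small relative amount and introduces a small $b_m\ge0$. The inequalities $A_{m,m-n+1}>b_m$ and the estimates for entry into $\K$ are preserved. On the compact set $\K$, the half-turn maps depend smoothly on the parameters, so Lemma~\ref{lem:faith}(a) applies. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{A numerical example}
\label{sec:num}

The networks of Theorem~\ref{thm:main} are large, but the instability in Proposition~\ref{prop:var} can be checked by hand with two genes. Let $\gamma=(1,2)$, $\theta=(0.6,0.5)$, and $h=(0.001,0.01445)$, with the following production rates.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$q$ & $(0,0)$ & $(1,0)$ & $(1,1)$ & $(0,1)$\\\hline
$f_1/\gamma_1$ & $0.619$ & $1.121$ & $0.581$ & $0.079$\\
$f_2/\gamma_2$ & $0.51435$ & $0.52255$ & $0.48565$ & $0.47745$\\\hline
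\end{tabular}
\end{center}
The switching sequence is the one in \cite{SS}, although here each gene also affects its own production. Recursion \eqref{eq:rec} reads
\begin{align*}
e^{\tau_m}-1&=\tfrac19e^{-\tau_{m-1}}+29(1-e^{-\tau_{m-1}}) &&\text{for odd }m,\\
e^{2\tau_m}-1&=\tfrac{289}{81}e^{-2\tau_{m-1}}+\tfrac1{81}(1-e^{-2\tau_{m-1}}) &&\text{for even }m.
\end{align*}
It has a periodic solution whose durations alternate between $\log4$ and $\log(10/9)$. The two step maps have derivatives $6.5$ and $-0.18$ there. The multiplier is $1.17^2=1.3689$, so this solution is unstable. By Proposition~\ref{prop:var}, no choice of production rates with this logic has an unstable periodic solution when $\gamma_1=\gamma_2$.

\section{Conclusion}

For large networks with ring logic and small positive hysteresis, equality of the decay rates separates two extremes. With equal rates, the basic cycle carries one globally attracting oscillation, whatever the production rates. With any other decay rates, suitable production rates make almost all solutions on the cycle reproduce a prescribed flow to a prescribed accuracy, and a stable oscillation need not exist.

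The construction uses many regulatory interactions and targets of very different sizes. Its robustness margin depends on the network, and we have not estimated $n_*$. The results therefore do not say that such behavior is typical. They show that a guarantee of stable oscillation for unequal decay rates needs information beyond the transition graph, such as the alignment condition of \cite{FG2}.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:var}}\label{app:var}

\emph{Part 1.} We follow the projective argument of \cite{GP,Vo}. Write $y_i=Y_i/W$. With equal rates and $c_i=c_i(q^m)$, step $m$ is the nonnegative linear map
\[
W'=W+Y_m/|c_m|,\qquad Y_i'=Y_i+c_iY_m/|c_m|\quad(i\ne m),\qquad Y_m'=2h_mW' .
\]
After a turn, the margins lie in a fixed compact subset of the open orthant. The matrix of a turn thus maps the open positive cone to a set of finite Hilbert diameter. By Birkhoff's theorem \cite{Bi}, it is a strict contraction of the Hilbert metric.

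\emph{Part 2.} After discarding one turn, all durations are positive. Multiplying \eqref{eq:rec} by $e^{\gamma_mt_{m-1}}$ gives
\begin{equation}\label{eq:abst}
\int_{t_{m-1}}^{t_m}\gamma_me^{\gamma_mt}dt=b_me^{\gamma_mt_{m-n}}+\sum_kA_{m,k}\int_{t_{k-1}}^{t_k}\gamma_me^{\gamma_mt}dt .
\end{equation}
Let $\delta t_k$ be the variations of the switching times caused by a tangent vector at the initial point. Define a continuous function $v$ by $v(t_k)=\delta t_k$ and by requiring that $v+\dot v/\gamma_k$ equal a constant $v_k$ on step $k$. For every $\gamma>0$, the variation of $\int_{t_{k-1}}^{t_k}e^{\gamma t}dt$ is
\[
\big[e^{\gamma t}v\big]_{t_{k-1}}^{t_k}=\gamma\int_{t_{k-1}}^{t_k}e^{\gamma t}(v+\dot v/\gamma)\,dt .
\]
Varying \eqref{eq:abst} therefore shows that $v_m$ is a weighted average of $v(t_{m-n})$ and of earlier values of $v+\dot v/\gamma_m$.

Let $\mathcal I_m$ be the smallest closed interval containing the values of $v$ and of $v+\dot v/\gamma_m$ on all steps before $m$. For $m\ge n$ we have $v_m\in\mathcal I_m$. During step $m$ the function $v$ moves monotonically toward $v_m$, so both functions remain in $\mathcal I_m$. With $\rho_m=\gamma_m/\gamma_{m+1}$,
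\[
v+\dot v/\gamma_{m+1}=\rho_m(v+\dot v/\gamma_m)+(1-\rho_m)v .
\]
Hence
\[
|\mathcal I_{m+1}|\le\max\{1,2\rho_m-1\}\,|\mathcal I_m|\le\max\{1,\rho_m\}^2\,|\mathcal I_m| .
\]
The product of $\max\{1,\rho_m\}$ over a turn is $e^V$. Finally, $|\delta\tau_m|\le|\mathcal I_m|$, and the margins are functions of the last $n-1$ durations with bounded derivatives. This proves the bound.

\emph{Part 3.} The numbers $b_m$ and $A_{m,k}$ can be given any positive $2n$-periodic values by choosing the targets. The production rates are then positive if the thresholds are large. Take $A_{m,k}=b_m$ for $k\le m-2$. The line in $\Sigma$ on which $y_i=2h_i$ for every gene except the next to switch is then invariant. On this line,
\[
e^{\gamma_m\tau_m}-1=b_me^{-\gamma_m\tau_{m-1}}+A_{m,m-1}(1-e^{-\gamma_m\tau_{m-1}}).
\]
Prescribe any positive $2n$-periodic durations. The pairs $(b_m,A_{m,m-1})$ that produce them form an open segment. At its two ends, $d\tau_m/d\tau_{m-1}$ tends to
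\[
-(1-e^{-\gamma_m\tau_m})\qquad\text{and}\qquad\frac{1-e^{-\gamma_m\tau_m}}{e^{\gamma_m\tau_{m-1}}-1},
\]
respectively. In the product over a turn, collect the factors containing $\tau_m$. According to the end chosen at step $m+1$, their modulus is $1-e^{-\gamma_m\tau_m}$ or $(1-e^{-\gamma_m\tau_m})/(e^{\gamma_{m+1}\tau_m}-1)$. The first tends to $1$ as $\tau_m\to\infty$, and the second tends to $\rho_m$ as $\tau_m\to0$. The modulus of the multiplier can thus be made arbitrarily close to $\prod\max\{1,\rho_m\}=e^V$. \qed

\subsection{Proof of Lemma~\ref{lem:slow}}\label{app:slow}

Say that functions on $[0,1]$ converge \emph{boundedly} if they are uniformly bounded and converge uniformly on every $[t_0,1]$ with $t_0>0$. Suppose that $\eps\dot z=c^\eps(t)-\ell^\eps(t)z$, with continuous coefficients and $\ell^\eps\ge\ell_0>0$. Variation of constants gives
\begin{equation}\label{eq:voc}
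|z(t)|\le|z(0)|+\ell_0^{-1}\sup_{[0,t]}|c^\eps| .
\end{equation}
It also shows that $z\to c/\ell$ boundedly if $z(0)$ is bounded and $c^\eps\to c$, $\ell^\eps\to\ell$ boundedly.

By compactness, it suffices to consider a sequence $\eps\to0$ with convergent initial conditions. The functions $\xi$ are equicontinuous. Along any uniformly convergent subsequence, $z\to Y(\xi)$ boundedly, so the limit solves the reduced equation. Uniqueness gives convergence of the whole sequence.

Now let $(\xi',z')$ be a derivative of some order with respect to the initial condition. Assume that all derivatives of lower order converge boundedly to those of the reduced solution. Then
\begin{align*}
\dot\xi'&=F_\xi\xi'+F_zz'+e_0+o(1)(|\xi'|+|z'|),\\
\eps\dot z_j'&=-\ell_jz_j'-z_j\nabla\ell_j\cdot\xi'+e_j+o(1)(|\xi'|+|z'|),
\end{align*}
where the terms $e_0,e_j$ involve only lower derivatives and converge boundedly. By \eqref{eq:voc},
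\[
\sup_{[0,t]}|z'|\le C\Big(1+\sup_{[0,t]}|\xi'|\Big).
\]
Gronwall's inequality then bounds $\xi'$ and $z'$, so $\xi'$ is equicontinuous. As before, every subsequential limit solves the equations obtained by differentiating $\dot\xi=F(\xi,z)$ and $0=c_j-\ell_j(\xi)z_j$. Their solution is unique, which completes the induction. \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

Apply Theorem~\ref{thm:main} with $r=1$. A stable periodic orbit must meet $U$, since otherwise an open set of orbits would avoid $U$. In the chart $\Psi$, an orbit of $P^N$ projects to a $\delta$-pseudo-orbit of $X^1$. For small $\delta$, the tail of this pseudo-orbit lies in any prescribed neighborhood of $\CR(X^1)$. All smallness conditions on $\delta$ below depend only on $X$.

\emph{Part 1.} On $\R^3=\mathbb C\times\R$, consider $\dot z=(1+\mathrm i-|z|^2)z$, $\dot\xi_3=-\xi_3$, restricted to a large ball. Its chain recurrent set consists of a saddle and an attracting circle. Inside a trapping solid torus around the circle, replace the flow by the suspension of Plykin's map \cite{Pl}. This map is an orientation-preserving embedding of a disc into its interior, whose chain recurrent set consists of a hyperbolic attractor with one unstable direction and three sources.

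For the resulting field $X$, the set $\CR(X^1)$ is a finite union of hyperbolic sets of the flow, each with a nonzero unstable bundle. Choose adapted norms, and extend the unstable and center-stable bundles continuously to a neighborhood. Near $\CR(X^1)$, the cones
\[
\{(v,w):|v^{cs}|+|w|\le|v^u|\}
\]
are strictly invariant and uniformly expanded by the derivative of $(X^1,0)$. The same holds for $P^N$ if $\delta$ is small. Since $DP$ is invertible, every orbit that enters $U$ has a positive lower Lyapunov exponent. In particular, every periodic orbit that meets $U$ has a multiplier of modulus greater than one, and is unstable.

\emph{Part 2.} Let $d=1$, and let $X$ have exactly $2k-1$ zeros, all simple, with distinct derivatives at the $k$ attracting zeros. Every periodic orbit of $P^N$ in $U$ lies over a small interval around one zero. Over a repelling zero it is unstable, by the cone argument above. Over an attracting zero, $P^N$ is a contraction of the product of the interval with $Q$. It has exactly one periodic point there, which is an attracting fixed point. For small $\delta$, the derivatives of $P^N$ at these $k$ points have distinct spectral radii. The points therefore belong to $k$ different periodic orbits of $P$. \qed

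\end{document}
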